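# Convergence of Random Best Responses against a Maximum Disruption Attack for Link Price α > 1

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Network Formation Game with Attack and Immunisation of Goyal et al., players buy links at price $\alpha$ and immunisation at price $\beta$. Àlvarez and Messegué studied how to compute a single best response against the maximum disruption adversary. We determine where repeated best responses lead.

Suppose that $\alpha>1$, that the players revise in random order, and that each chooses at random among all her best responses. For every number of players $n\ge 2$, every $\beta>0$ and every initial profile, play is absorbed with probability one in a strict Nash equilibrium. The limit is either an empty network or a star whose centre is immunised and whose vulnerable leaves pay for the links. The same holds for every adversary that minimises a sum of strictly convex values of the component sizes. The statement can fail for $\alpha<1$, and absorption can take exponential time.

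## 1 Introduction

In the game of Goyal, Jabbari, Kearns, Khanna and Morgenstern [5], each player buys links and decides whether to immunise. An adversary then destroys one connected region of vulnerable players. The benefit of a player is the expected size of her component after the attack. The *maximum disruption adversary* chooses the region so as to minimise the remaining welfare.

The game has many equilibria, and they are good predictions only if the players can reach them. Friedrich et al. [4] give this as a reason for studying best responses. Being able to compute a best response leaves two questions open: do repeated best responses converge, and which equilibria do they select? We answer both for the maximum disruption adversary when $\alpha>1$ and ties are broken at random. The welfare theorems of [3, 5] also assume $\alpha>1$.

**Related results.** In the model without attack, Bala and Goyal [2] proved that random best response dynamics with inertia converge to the empty network when $\alpha>1$. For the model with attack, Goyal et al. [5] showed that best response dynamics can cycle. They observed convergence of a restricted dynamics in simulations.

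Friedrich et al. [4] gave polynomial time best response algorithms for the maximum carnage and random attack adversaries, and also observed convergence experimentally. Àlvarez and Messegué [1] gave an algorithm for maximum disruption when the other players form a connected network. Doubez, Lenzner and Wunderlich [3] proved that, for fixed $\alpha,\beta>1$, non-trivial equilibria against this adversary have welfare $n^2-O(n)$. They also introduced the $f$-opponents used below. We know of no earlier convergence theorem for this adversary.

**Our Contribution.** For $\alpha>1$ and all $n\ge2$ and $\beta>0$, we find all the recurrent classes of the random best response dynamics (Theorem 2.1). Each is a single strict equilibrium, so the game is weakly acyclic in the sense of Young [6].

The only non-empty limit is the star with an immunised centre and paying vulnerable leaves. It is a limit exactly when $\beta>1$, $n>\alpha+3$ and $n>\beta+1$. Thus the adversary allows a network of welfare $(n-1)^2-\alpha(n-1)-\beta$ to persist at link prices for which, without attack, every network dissolves.

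The main difficulty is that a link can change the target of the attack. A player may even buy a link to a region that is certain to be destroyed, in order to draw the attack there [3, Example 1]. The proof rests on three ideas.

1. *Isolation is irreversible.* No best response buys a link to an isolated player. Maximising the set of isolated players therefore strongly restricts the remaining ones.
2. *A potential for the best connected players.* Consider the largest benefit minus the total expenditure. Where this quantity is maximal, any deviation that attains the largest benefit at no extra cost is an exact best response. This lets us argue with local changes.
3. *Removing vulnerable cut nodes.* At a suitable maximiser, the best component has no vulnerable cut node. Three applications of this fact reduce the network to a star.

The use of indifferent moves goes back to [2]. The delta value comes from [1]. Lemmas 2.3 and 2.4 adapt the simplifications of [1, 4], and our centres are a variant of the centroids of [3].

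**Organisation of the paper.** Section 2 gives the model, the main theorem and three properties of best responses. Section 3 describes the profiles of a recurrent class. Section 4 introduces the potential and removes the vulnerable cut nodes. Section 5 obtains a star. Section 6 completes the proof and shows two limitations of the result.

## 2 Best Response Dynamics against a Maximum Disruption Adversary

There are $n\ge2$ players. A strategy of $u$ is a pair $(S_u,i_u)$, where $S_u$ is a set of other players and $i_u\in\{0,1\}$. For $y\in S_u$ we say that $u$ *owns* the link $u\to y$. The *status* of $u$ is *immunised* if $i_u=1$ and *vulnerable* otherwise.

A profile $s$ defines an undirected network $G$ with one edge for each link. The vulnerable and immunised *regions* are the components of the subgraphs induced by the players of each status.

Fix a strictly convex function $f:\mathbb N\to[0,\infty)$ with $f(0)=0$. We often use the following consequences of convexity:

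$$f(a+t)+f(b-t)>f(a)+f(b)\quad(a\ge b\ge t\ge1),\qquad f(a+b)>f(a)+f(b)\quad(a,b\ge1).\tag{1}$$

The *delta value* of a vulnerable region $R$ is $\Delta(R)=\sum_C f(|C|)$, where $C$ runs over the components of $G-R$. The *targets* are the vulnerable regions of minimum delta value, and $A(s)$ is the set of targets. The adversary destroys one target, chosen either uniformly or with probability proportional to its size. The proof covers both conventions. The maximum disruption adversary is the case $f(t)=t^2$.

Let $c_u(R)$ be the size of the component of $u$ in $G-R$, with $c_u(R)=0$ if $u\in R$. The *benefit* $b_u$ is the expectation of $c_u(R)$ under the attack. If nobody is vulnerable, it is the size of the component of $u$. The utility of $u$ is $b_u-\alpha|S_u|-\beta i_u$.

A *move* replaces the strategy of one player by any of her best responses, whether or not she gains strictly. A *sink* is a minimal non-empty set of profiles that is closed under moves.

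A *random best response dynamics* is a process in which, at every step, some players adopt best responses to the current profile. We require that, whatever the history, every single move has probability at least some fixed $\varepsilon>0$. One example is the dynamics with inertia of [2]. Another is the *uniform dynamics*, in which a uniformly random player adopts a uniformly random best response.

A *protected star* is a component with one immunised centre, who owns no link, and vulnerable leaves, each of whom owns only a link to the centre.

**Theorem 2.1.** *Let $n\ge2$, $\alpha>1$ and $\beta>0$. Every sink consists of a single strict Nash equilibrium. These equilibria are:*

1. *the empty network with all players vulnerable, if $\beta>1/n$;*
2. *the empty network with all players immunised, if $\beta<1$;*
3. *the protected stars on all $n$ players, if $\beta>1$, $n>\alpha+3$ and $n>\beta+1$.*

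*From every initial profile, every random best response dynamics is absorbed in one of them with probability one.*

We assume $\alpha>1$ until the end of the proof.

### 2.1 Simplifying the best responses

To *replace* a link of $u$ by $u\to y$ means to delete it and to add $u\to y$, unless $u$ already owns that link.

**Lemma 2.2.** *No best response of $u$ contains a link to a player $w$ who is incident with no other link.*

*Proof.* Let $s$ contain such a link, and let primes refer to the profile $s'$ without it. Since $\alpha>1$, it is enough to prove $b_u\le b'_u+1$. This is clear if nobody is vulnerable. Otherwise we show that $c_u(R)\le c'_u(R')+1$ for all $R\in A(s)$ and $R'\in A(s')$.

Apart from $\{w\}$, the vulnerable regions of the two profiles correspond to each other, where the region of $u$ may gain $w$. On these regions,
$$c_u\le c'_u+1\qquad\text{and}\qquad\Delta=\Delta'+g(c'_u).$$
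Here $g(c)=f(c+1)-f(c)-f(1)$ for $c\ge1$, and $g(0)$ is $-f(1)$ if $w$ is vulnerable and $0$ otherwise. The function $g$ is strictly increasing. If neither $R$ nor $R'$ is $\{w\}$, then $\Delta(R)\le\Delta(R')$ and $\Delta'(R')\le\Delta'(R)$ give $c'_u(R)\le c'_u(R')$, as required.

Let $k$ be the size of the component of $u$ in $s'$. If $R'=\{w\}$, then $c'_u(R')=k$ and the claim holds. If $R=\{w\}\ne R'$, then $c_u(R)=k$, and we may assume that $R'$ lies in the component of $u$. By (1), the inequality $\Delta(R')\ge\Delta(\{w\})$ forces the removal of $R'$ to leave $k$ connected nodes of that component. Hence $c'_u(R')=k-1$. ∎

**Lemma 2.3.** *Let $e=u\to y$ belong to a best response of $u$.*

*(a) If $y'\ne u$ is a neighbour of $y$ with the same status as $y$, then replacing $e$ by $u\to y'$ gives a best response.*

*(b) The link $y\to u$ is absent, and $e$ lies on no cycle whose players all have the same status.*

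*Proof.* Neighbours with the same status survive or die together. So the replacement in (a) changes neither the vulnerable regions nor the components of any $G-R$. If (b) failed, the same would be true of deleting $e$, which saves $\alpha$. ∎

**Lemma 2.4.** *Let $e=u\to x$ belong to a best response of $u$, with $x$ vulnerable. Suppose that in $G-e$ the region $R$ of $x$ has an immunised neighbour. Then at least one of the following holds.*

*(a) Replacing $e$ by a link to some such neighbour gives a best response.*

*(b) The player $u$ is immunised, $e$ is a bridge, and $c_u(R')<c_u(R)$ for some vulnerable region $R'$.*

*Proof.* The replacement has no effect on attacks that spare $x$.

Suppose that $u$ is vulnerable. By Lemma 2.3(b), $u\notin R$. The replacement splits the region of $u$ into two regions, and both have larger delta value than the old one. If the old region was not a target, the attack is unchanged. If it was one of several targets, an outcome worth $0$ to $u$ disappears. If it was the only target, her benefit was $0$. In all cases (a) holds.

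Suppose that $u$ is immunised. She is not a neighbour of $R$ in $G-e$, since otherwise $e$ would be redundant. If $e$ is not a bridge, some neighbour of $R$ in $G-e$ lies in the component of $u$ in $G-R$. Linking to that neighbour changes no outcome.

Finally, suppose that $R$ minimises $c_u$. The replacement can only increase $\Delta(R)$ and $c_u(R)$. If $R$ was the only target, the benefit of $u$ was already the least possible. Otherwise the attack is unchanged or loses her worst outcome. So (a) holds again. ∎

## 3 Roots and Anchors: The Structure of a Sink

Fix a sink $Z$. Any profile of $Z$ can be reached from any other by moves.

**Lemma 3.1.** *No profile of $Z$ contains two opposite links, or a directed cycle whose players all have the same status.*

*Proof.* Every profile of $Z$ is the end of a sequence of moves in which all players take part. Apply Lemma 2.3(b) to the last player of the pair or cycle to have moved. ∎

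Let $I$ be a largest set of players who are simultaneously isolated in some profile of $Z$. Let $Z_0$ be the set of profiles of $Z$ in which all of $I$ is isolated. The players outside $I$ are *active*. By Lemma 2.2, $Z_0$ is closed under moves of active players. By maximality, no active player is isolated in any profile of $Z_0$.

Until the end of Section 5 we assume that there are active players.

### 3.1 Roots

A *root* is an active player who owns no link.

**Lemma 3.2.** *In every profile of $Z_0$, every root is immunised and has at least two neighbours, all of them vulnerable.*

*Proof.* Suppose that a root $y$ has a neighbour $z$ who has the same status as $y$ or is her only neighbour. Let the other neighbours of $y$ move, one at a time. By Lemma 2.3(a) each can avoid $y$. Then let $z$ move. By Lemma 2.2 she drops her link, and $y$ becomes isolated. This is impossible.

It remains to exclude vulnerable roots. Choose a profile of $Z_0$ and a vulnerable root $y$ with as few neighbours as possible. By the first paragraph, $y$ has two neighbours $u,u'$, and all her neighbours are immunised. Let $u$ and $u'$ move alternately. By minimality the mover keeps her link to $y$ in every best response, and by the first paragraph she stays immunised. So case (b) of Lemma 2.4 holds after every move.

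Let $P_u$ and $P_{u'}$ be the components of $u$ and $u'$ in $G-y$. After a move of $u$, her link to $y$ is a bridge, and $c_u(R')<|P_u|$ for some region $R'$. This region must lie inside $P_u$. Its removal leaves $u$ connected to $P_{u'}$ through $y$, so $|P_u|>|P_{u'}|$.

The next move of $u'$ leaves $P_u$ unchanged, because $u$ and $u'$ lie in different components of $G-y$ both before and after it. By symmetry it makes $|P_{u'}|>|P_u|$. The sizes therefore grow without bound, a contradiction. ∎

A component is *flat* if each of its vulnerable regions is a single node whose removal leaves the component connected.

**Corollary 3.3.** *Let $\sigma$ be a best response of an active player $u$ in a profile of $Z_0$.*

*(a) If $\sigma$ is vulnerable, then $u$ has a vulnerable best response that links only to immunised players.*

*(b) Suppose that $\sigma$ is immunised and contains a link, and that the component $C$ of $u$ is flat when she plays $(\emptyset,1)$. Then $u$ has an immunised best response with a link to an immunised player.*

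*Proof.* Let $u$ play $\sigma$. From any vulnerable endpoint of her links, follow owned links. By Lemmas 3.1 and 3.2 this leads to an immunised player, so Lemma 2.4 applies. Repeated use of it gives (a).

If (b) failed, all links of $\sigma$ would be bridges to vulnerable players and would satisfy Lemma 2.4(b). Among the regions of their endpoints, choose $R$ with $c_u(R)$ least. An attack beyond one of these bridges costs $u$ no more than the attack on the endpoint of that bridge. An attack in $C$ costs her one node. So $R$ minimises $c_u$ over all vulnerable regions, contrary to Lemma 2.4(b). ∎

### 3.2 Anchors

Let $\mu$ be the least number of immunised regions of active players in a profile of $Z_0$. Take a profile attaining $\mu$ and choose one player from each of these regions. We call the chosen players *anchors*, and we keep them fixed from now on.

Let $\mathcal C$ be the set of profiles of $Z_0$ in which:

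- all anchors are immunised, and every immunised region of active players contains exactly one anchor;
- every link owned by a vulnerable player ends at an anchor.

An active player is *mobile* if she is of one of three types:

- a vulnerable player;
- an anchor who forms a region by herself;
- an immunised non-anchor whose region stays connected without her.

**Lemma 3.4.** *The set $\mathcal C$ is non-empty. In a profile of $\mathcal C$, every mobile player has a move that leads to $\mathcal C$. A root whose component is flat has $(\emptyset,1)$ as her only best response.*

*Proof.* Consider an anchor who forms a region by herself. If she became vulnerable or linked to an immunised player, fewer than $\mu$ regions would remain. So all her moves lead to $\mathcal C$. Together with Corollary 3.3(b), this also proves the last statement.

Let $u$ be a mobile non-anchor, so that no vulnerable player owns a link to $u$. If she has a vulnerable best response, Corollary 3.3(a) and Lemma 2.3(a) let us move all its endpoints to anchors.

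Otherwise she has a best response in which she is immunised and has an immunised neighbour. This is clear if somebody owns a link to her. If nobody does, she buys a link, as she cannot become isolated, and Corollary 3.3(b) applies. By minimality of $\mu$ she joins exactly one of the $\mu$ regions. So the new profile lies in $\mathcal C$.

For non-emptiness, start from the profile that defined the anchors. Suppose that some vulnerable player owns a link to a non-anchor. Go backwards from her along links owned by vulnerable players. By Lemma 3.1 we reach another such player, possibly the same one, to whom no vulnerable player owns a link. The preceding argument applies to her. Her move preserves the first condition defining $\mathcal C$ and reduces the number of players violating the second. Repeat until none is left. ∎

In a profile of $\mathcal C$ all vulnerable regions are single nodes, so we write $\Delta(v)$ and $c_u(v)$. We also have the following facts.

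**(F1)** Every active vulnerable player owns a link to an anchor.

**(F2)** Every immunised region of active players is a single root or contains a mobile player who owns a link. Indeed, a connected graph with at least two nodes has two nodes that are not cut vertices. One of them is not the anchor, and by Lemma 3.2 she is not a root.

**(F3)** A mobile immunised owner either owns a link to a vulnerable player or is *interior*. Here interior means a mobile immunised non-anchor all of whose neighbours are immunised. Any path through an interior player can be rerouted around her within her region.

## 4 Optimal Triples: Removing the Vulnerable Cut Nodes

### 4.1 The potential

Let $K$ be a component of active players in a profile of $\mathcal C$. An immunised $h\in K$ is a *centre* if, for every vulnerable $v\in K$, she lies in a largest component of $K-v$. A centre has the largest benefit in $K$.

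**Lemma 4.1.** *Some anchor of $K$ is a centre.*

*Proof.* Choose an immunised $h\in K$ maximising $\sum_v c_h(v)$. We may take her to be an anchor. Suppose that a component $Q$ of $K-v$ is larger than the component $P$ containing $h$. Let $h'\in Q$ be a neighbour of $v$, so that $h'$ is immunised and $c_{h'}(v)>c_h(v)$.

Any other vulnerable $w$ separating $h$ from $h'$ lies in $P$ and satisfies $c_h(w)\le|P|<c_{h'}(w)$. This contradicts the choice of $h$. ∎

**Definition 4.2.** A *closed pair* $(\mathcal D,M)$ consists of a non-empty set $\mathcal D\subseteq\mathcal C$ and a non-empty set $M$ of active players such that, in every profile of $\mathcal D$:

(i) every move of a mobile player of $M$ that leads to $\mathcal C$ also leads to $\mathcal D$;

(ii) every component that meets $M$ has all its link owners in $M$.

For $s\in\mathcal D$ put
$$B(s)=\max_{u\in M}b_u,\qquad \Psi(s)=B(s)-\sum_u\big(\alpha|S_u|+\beta i_u\big).$$
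Consider the triples $(s,K,h)$ such that $s$ maximises $\Psi$ on $\mathcal D$, the component $K$ contains a player of $M$ with benefit $B(s)$, and $h$ is an anchor and a centre of $K$. Such a triple is *optimal* if the number of links ending at $h$ is as large as possible.

For the rest of this section fix an optimal triple. Write $B=B(s)$, $A=A(s)$ and $k=|K|$. Note that $b_h\ge B$.

**Lemma 4.3.** *Let a mobile player $z\in M$ deviate from $s$ to a strategy with the same status and $j\ge0$ fewer links. Let $b'_z$ be her new benefit.*

*(a) We have $b'_z+\alpha j\le B$. If equality holds, the deviation is a best response.*

*(b) If she buys exactly one new link, namely $z\to h$, and $h$ is a centre afterwards, then $b'_z<B$.*

*Proof.* By Lemma 3.4 and (i), some move of $z$ leads to a profile $s^*\in\mathcal D$. Let $U^*$ be her utility there, and let $E$ be the expenditure of the other players. Then $U^*-E\le\Psi(s^*)\le\Psi(s)$. So no strategy gives $z$ a utility above $B-\alpha|S_z|-\beta i_z$. This proves (a).

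If $b'_z\ge B$ in (b), then the deviation is a move, by (a). It leads to $\mathcal C$: this is clear if $z$ is vulnerable, and follows from the minimality of $\mu$ if she is immunised. So it leads to a maximiser of $\Psi$ on $\mathcal D$ in which $z$ has the largest benefit in $M$. There is now one more link ending at $h$, contrary to optimality. ∎

**Lemma 4.4.** *Let $z\in K$ be mobile and immunised, with $b_z\ge B$. If $z$ owns a link to a vulnerable player $p$, then $p$ is a target and $K-p$ is disconnected.*

*Proof.* Suppose not. By (F1) and Lemma 3.1, $p$ owns a link to an anchor $y\ne z$. If $y$ is in the region of $z$, the link $z\to p$ is redundant, contrary to Lemma 4.3(a).

Otherwise replace it by $z\to y$. The only possible effect on the outcomes is to merge two components of $K-p$. In that case $p$ was not a target and does not become one. So $b_z$ is unchanged, and the deviation is a move by Lemma 4.3(a). It merges two immunised regions, contrary to the minimality of $\mu$. ∎

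### 4.2 Redirecting a link to the centre

Let $v\in K$ be vulnerable. The *branches* of $v$ are the components of $K-v$ that do not contain $h$. We call $v$ a *cut node* if she has a branch. Let $L(v)$ consist of $v$ and her branches, and put $d(v)=|L(v)|$. For $v\notin K$ put $d(v)=0$. Then $b_h$ is $k$ minus the mean of $d$ over $A$.

If $w$ lies in a branch of $v$, then so does all of $L(w)$. Moreover, two sets $L(v)$ and $L(w)$ that meet are nested. To see this, follow a path from a common node to $\{v,w\}$; if it reaches $v$ first, then $v\in L(w)$.

Let $\Delta_0$ be the sum of $f(|C|)$ over the components $C\ne K$. A branch $Q$ of $v$ satisfies $|Q|\le k-1-|Q|$, because $h$ is a centre. So (1) gives
$$\Delta(v)<\Delta_0+f(k-1-t)+f(t)\qquad\text{for }0\le t<|Q|.\tag{2}$$
Taking $t=0$ shows that, if $K$ is not flat, all targets in $K$ are cut nodes.

A link $z\to y$ of a subgraph $F$ is *descending in $F$* if $y$ is connected to $h$ in $F$, but not after the link is deleted. To *redirect* a link $z\to y$ is to replace it by $z\to h$.

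**Lemma 4.5.** *Let $Q$ be a branch of $v$, and let $e=z\to y$ be a link with $z\in Q$ that is not descending in $K$. After $e$ is redirected, $K$ is still a component, and each vulnerable $w\in K$ satisfies the following.*

*(a) If $z$ was in a branch of $w$, then $\Delta(w)$ increases and $d(w)$ decreases.*

*(b) If $w\in Q$ was not a cut node, then the new $\Delta(w)$ exceeds the old $\Delta(v)$, and the new $d(w)$ is less than the old $d(v)$.*

*(c) For any other $w$, the components of $K-w$ are unchanged, unless $w\in Q$ and $e$ is descending in $K-w$.*

*If the exception in (c) does not occur, then $h$ remains a centre.*

*Proof.* Both ends of $e$ remain connected to $h$, so $K$ is still a component.

In (a), a non-empty part of one branch joins the component of $h$, and the rest of that branch stays connected. Now apply (1).

In (b), the graph $K-w$ was connected and loses at most one link. So it has at most two components. The one avoiding $h$, if there is one, lies in $Q\setminus\{w\}$. Now apply (2).

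In (c), either $w=z$ or $z$ was connected to $h$ in $K-w$. So the components change only if $e$ is descending in $K-w$. Since $e$ is not descending in $K$, the node $y$ is joined to $v$ inside $Q\cup\{v\}$ by a path avoiding $e$. Hence $e$ can be descending in $K-w$ only if $w\in Q$.

Apart from the exception, $h$ stays in a largest component in all three cases. ∎

A branch is *final* if it contains no cut node. Every branch contains a final branch.

**Lemma 4.6.** *Every final branch $Q$ contains a mobile player who owns a link that is not descending in $K$. She can be chosen immunised if $Q$ contains an immunised owner.*

*Proof.* Let $Q$ be a branch of $v$. If it contains an immunised owner, then by (F2) it contains a mobile one, say $z$. If $z$ is interior, any of her links will do. Otherwise she owns a link to a vulnerable player $p$. If this link were descending, then $p$ would lie in $Q$, and by (F1) she would be a cut node.

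If $Q$ contains no immunised owner, a neighbour of $v$ in $Q$ is a root. This root has a second vulnerable neighbour $z\in Q$. No link of $z$ is descending, because $z$ is not a cut node. ∎

### 4.3 The best component is flat

**Theorem 4.7.** *In every optimal triple of a closed pair, $K$ is flat.*

*Proof.* Suppose that $K$ has a cut node.

**Step 1: the targets form a chain.** For a final branch $Q$, let $A(Q)$ be the set of targets $w\in K$ with $Q\subseteq L(w)$. The sets $L(w)$ with $w\in A(Q)$ form a chain. Let $\bar d$ be the mean of $d$ over $A$. Call a subset of $A$ *heavy* if the sum of $d(w)-\bar d$ over it is non-negative.

Suppose that $A(Q)$ is heavy and $A(Q)\ne A$. Redirect the link given by Lemma 4.6, with owner $z$. By Lemma 4.5, the new targets are $A\setminus A(Q)$, their values of $d$ are unchanged, and $h$ is still a centre. So $b_h$ does not decrease. The player $z$ is adjacent to $h$ and is not a target, so her benefit is at least $B$. This contradicts Lemma 4.3(b). Thus every heavy $A(Q)$ equals $A$.

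Next, some $A(Q)$ is heavy. Suppose not, so that every $A(Q)$ is non-empty and has mean below $\bar d$. List the final branches as $Q_1,Q_2,\dots$. The sets $A(Q_j)\setminus\bigcup_{i<j}A(Q_i)$ partition $A\cap K$. Each of them is obtained from the chain $A(Q_j)$ by removing its members with the largest values of $d$. So each non-empty part has mean below $\bar d$. The targets outside $K$ have $d=0$. Hence the mean over $A$ is below $\bar d$, which is absurd.

Therefore $A\subseteq K$, and the sets $L(w)$ with $w\in A$ form a chain. Every $A(Q)$ is an upper segment of this chain, so it is heavy and equals $A$.

Let $x$ be the target with the smallest $L(x)$. Then every final branch lies in $L(x)$. So for every cut node $w$, the sets $L(w)$ and $L(x)$ are nested. We say that $w$ is *above* $x$ if $L(w)\supsetneq L(x)$.

**Step 2: some cut node is above $x$.** Suppose not. Then $A=\{x\}$, and $d(w)<d(x)$ for all $w\ne x$. Take a final branch $Q$, say of $v$, and the player $z$ of Lemma 4.6, immunised if possible.

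If $z$ is immunised, let her redirect her link. By Lemma 4.5, all values of $d$ are now less than the old $d(x)$.

If $z$ is vulnerable, then $Q$ has no immunised owner, so nobody owns a link to $z$. Let her replace all her links by $z\to h$. Since $K-z$ is connected, $K$ is still a component. No $L(w)$ with $w\notin Q$ grows, every $L(w)$ with $w\in Q$ lies in $Q$, and $z$ leaves $L(x)$. So again all values of $d$ are less than the old $d(x)$. Moreover, $z$ is now a leaf and $v$ is still a cut node, so $z$ is not a target.

In both cases the benefit of $z$ exceeds $k-d(x)=b_h\ge B$, contrary to Lemma 4.3(a).

**Step 3: the part of $K$ just above $x$.** Among the cut nodes above $x$, let $x_1$ have the largest set $L$ and let $x^*$ have the smallest. They may coincide.

Every cut node above $x$ has exactly one branch, since each of its branches meets the connected set $L(x)$. By (2), such a node other than $x_1$ has a larger delta value than $x_1$. Hence
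$$A=\{x\}\qquad\text{or}\qquad A=\{x,x_1\}.$$

Let $P$ be the component of $h$ in $K-x$, so that $B\le b_h\le|P|$. Let $Y\subseteq P$ be the branch of $x^*$ with $L(x)$ removed. The set $Y$ contains all neighbours of $x$ in $P$, and it contains no cut node.

*Claim 1. Every link $e$ owned by a mobile player $z\in Y$ is descending in $K-x$. In particular, it does not end at $x$.*

Suppose not, and redirect $e$.

First assume that $e$ is not descending in $K$, and apply Lemma 4.5 with $v=x^*$. The cut nodes in the branch of $x^*$ lie in $L(x)$. The exception in (c) does not occur at $x$, by assumption. It does not occur in a branch of $x$ either, since a simple path from $P\cup\{x\}$ to $h$ avoids these branches. So $x$ is now the only target and $z$ has benefit $|P|$. This contradicts Lemma 4.3(b).

Now assume that $e$ is descending in $K$. Then $e=z\to x$, and it is the only link between $P$ and $x$. After the redirection, $P$ and $L(x)$ are separate components. Each vulnerable $w\in P$ had at most one branch, and that branch contained $z$. So $P$ is now flat, and
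$$\Delta(w)=\Delta_0+f(|P|-1)+f(d(x)).$$
By (2) this exceeds the old $\Delta(x^*)$. Meanwhile $\Delta(x)$ is unchanged. So $P$ contains no target and $z$ has benefit $|P|$, again contrary to Lemma 4.3(b).

*Claim 2. If $Y$ contains no owner, then $x^*$ obtains benefit $|P|-|Y|$ by deleting her $|Y|$ links to $Y$ and, if $x^*\ne x_1$, buying a link to $h$.*

By Lemma 3.2, $Y$ consists of roots whose neighbours are exactly $x^*$ and $x$. After the deviation, the component of $h$ is $P\setminus Y$. It is flat, because every cut node above $x^*$ had $x^*$ in her only branch. So all its vulnerable nodes have the same delta value as $x^*$, and that value is unchanged. On the other hand, $\Delta(x)$ has decreased. Hence $P\setminus Y$ contains no target, which proves the claim.

**Step 4: the case $A=\{x,x_1\}$.** Here $c_h(x_1)\le|P|-2$, so $B\le|P|-1$.

If $Y$ contains no owner, the deviation of Claim 2 saves at least $|Y|-1$ links. We have $|P|-|Y|+\alpha(|Y|-1)\ge B$, so it is a move by Lemma 4.3(a). It leaves a root with one neighbour, contrary to Lemma 3.2.

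So $Y$ contains an owner, and hence a mobile owner. By Claim 1, every link owned by a mobile player of $Y$ separates some set $X\subseteq Y$ from $h$ in $K-x$. Choose such a link $e$, with owner $z$, for which $X$ is minimal. Then $X$ contains no mobile owner, so all its players are immunised.

If $z$ were immunised, she would be a non-anchor and $X$ would be the rest of her region. A path from $z$ to $h$ in $K-x$ would then start with a link to a vulnerable player. That link is owned by $z$ and is not descending, contrary to Claim 1.

So $z$ is vulnerable. By (F2), $X$ is a single root $\ell$, whose neighbours are $z$ and $x$. As $z$ is not a cut node, $e$ is not descending in $K$. Redirect it. The effect is as in the first case of Claim 1, except that $\ell$ now splits off from $P$ in $K-x$. This only decreases $\Delta(x)$. So $x$ is the only target, and $z$ has benefit $|P|-1\ge B$. By Lemma 4.3(a) this is a move. It leaves $\ell$ with one neighbour, contrary to Lemma 3.2.

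**Step 5: the case $A=\{x\}$.** Now every player of $P$ has benefit $|P|\ge B$. Let $Q$ be the branch of $x_1$, and let $y\in Q$ be a neighbour of $x_1$. In two situations we choose a link $e$ with owner $z$.

- The region of $y$ is not a single root. Take a mobile owner $z$ in it. By Claim 1 and Lemma 4.4 she owns no link to a vulnerable player, so she is interior. Let $e$ be any of her links.
- The player $y$ is a root with a neighbour $z\notin\{x_1,x\}$. Let $e=z\to y$.

In both situations $z\in P\cap Q$, and $e$ is descending neither in $K$ nor in $K-w$ for any vulnerable $w\in Q$. Redirect $e$. By Lemma 4.5, $x$ remains the only target and $z$ has benefit $|P|$. This contradicts Lemma 4.3(b).

So every neighbour of $x_1$ in $Q$ is a root adjacent only to $x_1$ and $x$. Then $x^*=x_1$, and $Y$ is the set of these roots. The deviation of Claim 2 saves $|Y|$ links, and $|P|-|Y|+\alpha|Y|>B$. This contradicts Lemma 4.3(a). ∎

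## 5 From Flat Components to Stars

### 5.1 Removing the links of immunised players

A profile of $\mathcal C$ is *clean* if no immunised player owns a link. In a clean profile the active immunised players are exactly the anchors, and all of them are roots.

**Proposition 5.1.** *There is a clean profile.*

*Proof.* The set $\mathcal C$ and the set of all active players form a closed pair. Take an optimal triple $(s,K,h)$. By Theorem 4.7, $K$ is flat, so all its immunised players have benefit $B$. We show that $s$ is clean.

Let $z$ be a mobile immunised owner, and suppose that $z\notin K$. Replacing all her links by $z\to h$ gives her benefit at least $|K|\ge B$, so it is a move. If she is an anchor, or if somebody owns a link to her, this move merges two immunised regions. Otherwise she becomes a leaf of a flat component, contrary to Lemma 4.3(b). Hence $z\in K$.

By Lemma 4.4, $z$ is interior. So she can replace all her links by one link to any anchor of $K$, and this keeps $K$ flat and her benefit equal to $B$. By Lemma 4.3(b), she already owns a link to $h$.

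By (F2), every immunised region of active players other than the region $W$ of $h$ is therefore a single root. If $W=\{h\}$, then $h$ is mobile and not interior. So she owns no link, and $s$ is clean.

Suppose that $W\ne\{h\}$. Every node of $W\setminus\{h\}$ that is not a cut vertex of $W$ is mobile, and hence adjacent to $h$. So $W$ has no cut vertex other than $h$, and every player of $W\setminus\{h\}$ is interior and owns a link to $h$.

By Lemmas 3.2 and 3.1, $h$ owns a link to a vulnerable player. That player owns a link to an anchor $y\ne h$, who is a root. Let a player of $W\setminus\{h\}$ replace all her links by a link to $y$. By Lemma 4.3(a) this is a move. It gives a root an immunised neighbour, contrary to Lemma 3.2. ∎

### 5.2 Removing all anchors but one

Let $\mathcal C_0$ be the set of clean profiles and let $M_0$ be the set of active non-anchors. Suppose that a player of $M_0$ immunised in a move from $\mathcal C_0$ to $\mathcal C$. She would then be adjacent to a root, contrary to Lemma 3.2. So $(\mathcal C_0,M_0)$ is a closed pair.

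In a clean profile, a player of $M_0$ who plays $(\emptyset,0)$ becomes isolated. She is then not a target, because a non-isolated vulnerable player remains. So this strategy has utility $1$. It cannot be a best response, by the maximality of $I$. Hence

$$\text{in a clean profile, a best response of a player of }M_0\text{ has utility greater than }1.\tag{3}$$

For the rest of this section, $(s,K,h)$ is an optimal triple of $(\mathcal C_0,M_0)$, with $B=B(s)$ and $k=|K|$. As $K$ is flat, all its vulnerable players have benefit $B$. By Lemma 4.3(a) they are playing best responses, so (3) gives
$$k\ge B>\alpha+1.\tag{4}$$

**Lemma 5.2.** *Every root $y\ne h$ of $K$ has exactly two neighbours.*

*Proof.* No single vulnerable node separates $y$ from $h$. By Menger's theorem, with unit capacities on the vulnerable nodes only, there are two simple paths from $y$ to $h$ with no vulnerable node in common.

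If $y$ has three neighbours, some link $x\to y$ lies on neither path. Replacing it by $x\to h$ keeps $K$ flat and keeps $b_x=B$. This contradicts Lemma 4.3(a) if $x$ already owns a link to $h$, and Lemma 4.3(b) otherwise. ∎

Call a clean profile an *extension* if the players of $K$ play as in $s$ and no other player owns a link to $K\setminus\{h\}$. The profile $s$ is itself an extension.

**Lemma 5.3.** *In some extension the active players form a single component.*

*Proof.* Choose an extension in which the component $K_1$ of $h$ is largest, and suppose that $K_1$ misses an active player. Let $\mathcal D$ be the set of clean profiles in which $K_1$ is a component and its players play as in this extension. Let $M=M_0\setminus K_1$.

Suppose that a player of $M$ has a move from $\mathcal D$ to $\mathcal C$ that buys a link to $K_1$. The roots of $K$ stay connected within $K$ after every attack. So any of her links to $K$ may be replaced by a link to $h$. The result is an extension with a larger component, which is impossible. Hence $(\mathcal D,M)$ is a closed pair.

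By Theorem 4.7, some profile of $\mathcal D$ has a flat component $K_2\ne K_1$ of active players. A root of $K_2$ who buys a link to $h$ obtains benefit at least $|K_2|+k-1$. By (4) she gains more than $\alpha$. This contradicts Lemma 3.4. ∎

**Proposition 5.4.** *The component $K$ is a protected star.*

*Proof.* Suppose that $K$ has a root other than $h$. Among the links $x\to y$ of $K$ with $y\ne h$, choose one whose owner has no link to $h$, if there is one. Let $v$ be the other neighbour of $y$. Define $y'$ as follows.

- If $x$ has no link to $h$, let $y'\ne y$ be any neighbour of $v$. It exists because $K$ is flat.
- Otherwise every neighbour of a root in $K\setminus\{h\}$ has a link to $h$. Let $y'=h$, which is then a neighbour of $v$.

Take the extension of Lemma 5.3, and let $a$ be the number of active players. Let $x$ move to a clean profile $s^*$, with benefit $b^*$. By Lemmas 5.2 and 3.2, she keeps all her links to $K\setminus\{h\}$. The active players remain connected.

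Let $s'$ be obtained from $s^*$ by replacing $x\to y$ by $x\to y'$. Since $y$ and $y'$ are both adjacent to $v$, only the outcome of the attack on $v$ changes. The profile $s'$ contains all the original links of $K$ except $x\to y$. So in $s'$ the attack on $v$ cuts off only $y$, and it leaves $x$ in a component of size $a-2$. By (1), $\Delta(v)$ now has the largest value possible for a cut node.

We claim that the benefit of $x$ in $s'$ is at least $b^*$. There are three cases.

*(i) The component of $h$ in $s^*$ is flat.* Let $m\le a-1$ be its number of vulnerable players. Then $b^*=(a-1)(1-1/m)\le a-2$. In $s'$ the only target is $v$, so $x$ has benefit $a-2$.

*(ii) It is not flat, and $v$ is not a target in $s^*$.* All targets are cut nodes, so $b^*\le a-2$. The targets in $s'$ are the same, possibly with $v$ added. The claim follows.

*(iii) It is not flat, and $v$ is a target in $s^*$.* Then $v$ is a cut node, so $s^*$ lacks an original link of $K$. This link must be $x\to h$. Hence $y'$ was defined by the second rule, and $v$ separates $x$ from $h$.

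Let $x$ own $j$ links in $s^*$. Their endpoints are separated from $h$ by $v$, so they lie in $K\setminus\{h\}$. Any neighbour of such an endpoint other than $x$ is adjacent to $h$, and so must be $v$. Thus $c_x(v)=1+j$, whereas $b^*>1+\alpha j$ by (3).

So $v$ is not the only target in $s^*$, and for $x$ it is worse than the average target. In $s'$ it either ceases to be a target or is worth $a-2$ to her. The claim follows.

Therefore $x$ also plays a best response in $s'$. There the root $y$ has one neighbour, contrary to Lemma 3.2. ∎

**Proposition 5.5.** *The star $K$ contains all active players.*

*Proof.* Suppose not. Let a player of $M_0\setminus K$ replace all her links in $s$ by a link to $h$. Her expected component size is $k-1$ if the enlarged star is attacked, and $k+1$ otherwise. So her benefit is at least $k-1\ge B-1$. By Lemma 4.3(a) she owned only one link. Hence every other component of active players is a protected star.

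If such a star has $m$ leaves, then $h$ gains at least $m$ by linking to its centre. Lemma 3.4 and (4) give $m<\alpha<k-1$. So $K$ is strictly the largest star, and the targets are exactly its leaves. Then $B=k-2$, and the deviation above contradicts Lemma 4.3(a). ∎

## 6 The Limits of the Dynamics

### 6.1 Proof of Theorem 2.1

**Sinks with active players.** By Section 5, $Z_0$ contains a profile that consists of a protected star on $k$ players together with isolated players.

Each leaf plays a best response with benefit $k-2$, so $k>\alpha+3$ by (3). Immunising would raise her benefit to $k-1$. By Lemma 3.2 this is not a best response, so $\beta>1$. By Lemma 3.4 the centre strictly prefers her utility $k-1-\beta$ to that of $(\emptyset,0)$, which is non-negative. So $k>\beta+1$.

Now consider a player facing a protected star on $k'>\alpha+2$ players, when all remaining players are isolated. By Lemma 2.2 she buys no link to an isolated player. Her other options are as follows.

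- With no link, her utility is at most $1$.
- If she is immunised and buys a link, her utility is at most $k'-\alpha-\beta$.
- If she is vulnerable and links to a leaf, her region is the only target and her utility is negative.
- If she is vulnerable and links only to the centre, her utility is $k'-1-\alpha$.

As $\beta>1$, the last option is her unique best response. So the isolated players can join one by one, and $Z$ contains a protected star on all $n$ players. Since $n\ge k$, the conditions of item 3 hold.

Conversely, assume these conditions. The same list with $k'=n-1$ shows that every leaf of the star plays her unique best response. The centre gains nothing from buying links, and she is destroyed for certain if she becomes vulnerable. So the star is a strict equilibrium. A sink that contains a strict equilibrium contains nothing else.

**Sinks without active players.** Here $Z$ contains an empty network. By Lemma 2.2, all its profiles have empty networks. If $j$ players are vulnerable, each of them has utility $1-1/j$. An immunised player has utility $1-\beta$. So the profiles in items 1 and 2 are strict equilibria exactly under the stated conditions.

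If $\beta\ge1$, all players can become vulnerable in turn. Let $\beta<1$, and take a profile with $j\ge1$ vulnerable players. If $\beta\le1/j$, these players can immunise in turn. If $\beta>1/j$, the other players can become vulnerable in turn. In every case $Z$ contains one of the two strict equilibria.

**Convergence.** There are finitely many profiles, and from each of them some sequence of moves reaches a sink. So there is an $\ell$ such that, whatever the history, a strict equilibrium is reached within the next $\ell$ steps with probability at least $\varepsilon^\ell$. The process never leaves a strict equilibrium. ∎

### 6.2 Cheap links and the time to absorption

**Proposition 6.1.** *If $\alpha<1$, $n\ge3$ and $n>\alpha+\beta$, then some sink contains no strict equilibrium.*

*Proof.* Consider the profiles in which everybody is immunised, the network is a tree, and nobody owns two links. A player who becomes vulnerable is the only target, so every best response is immunised. Since $\alpha<1$, a moving owner buys exactly one link and reconnects the tree. The player who owns no link buys none. So this set of profiles is closed under moves.

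In each of these profiles some leaf owns her link, and she has $n-1\ge2$ equally good endpoints. ∎

**Proposition 6.2.** *Fix $\alpha,\beta>1$. For large $n$ there is a profile from which, with probability at least $1/2$, the uniform dynamics takes $2^{\Omega(n)}$ steps to reach a strict equilibrium.*

*Proof.* Take two immunised hubs with the link $h_1\to h_2$. Let each of the other $n-2$ players be vulnerable and own a single link to one of the hubs. Call the profile *balanced* if each hub has at least $n/3$ leaves. In a balanced profile with $n$ large, the best responses are as follows.

A leaf has benefit $n-2-1/(n-2)$ at either hub, and a link to the second hub adds nothing. If she immunises, her benefit is at most $n-1$, which does not repay $\beta$. If she stays vulnerable and links to another leaf, she is destroyed for certain. So she has exactly two best responses, one for each hub.

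A hub who becomes vulnerable in a connected network is destroyed for certain. If $h_1$ buys no link to the star of $h_2$, or only a link to one of its leaves, her benefit is at most $2n/3$. Further links cannot raise a hub's benefit above its present value $n-1$. So both hubs play their unique best responses.

As long as the profile is balanced, the dynamics therefore agrees with the chain in which the selected player, if she is a leaf, chooses her hub uniformly at random. The uniform distribution on assignments of leaves to hubs is stationary for this chain. By the Chernoff bound, it gives the unbalanced profiles probability at most $e^{-cn}$, for some $c>0$.

Start from this distribution. By the union bound, the first $\lfloor e^{cn}/2\rfloor$ profiles are all balanced with probability at least $1/2$. The same then holds for at least one fixed initial profile. ∎

The balanced profiles are themselves non-strict equilibria. So Proposition 6.2 concerns the time to absorption, and the time to the first visit to an equilibrium remains open. Our proof also uses indifferent moves throughout. We do not know whether, against the maximum disruption adversary, an equilibrium can always be reached by strictly improving best responses alone.
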